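# A Short Proof of the Fluid Limit of CoreHD on Random Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CoreHD algorithm destroys the $k$-core of a network by repeatedly removing a node of largest degree from it. Schmidt, Pfister and Zdeborová showed that, on the configuration model with bounded degrees, it follows a piecewise differential equation up to the stopping time of that equation. We give a short, self-contained proof of this theorem for every $k\ge2$, with an exponentially small failure probability on each compact interval before the stopping time. Two exact identities turn the whole run into a single Lipschitz system, so that one martingale bound and Gronwall's inequality suffice. In the same model we also obtain the limiting fraction of removed nodes, and a criterion for it to equal the stopping time.

## I. INTRODUCTION

A cascade on a network can often be triggered or stopped by acting on a few nodes. A basic instance is the destruction of the $k$-core, the largest subgraph of minimum degree at least $k$. A set of nodes whose removal leaves an empty $k$-core is called *contagious*, because it activates the entire network in a corresponding threshold model. For $k=2$ these are the decycling sets.

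On random regular graphs, upper bounds on the smallest decycling set come from greedy algorithms [3], and the cavity method predicts the optimum for general $k$ [4]. The CoreHD algorithm of Zdeborová, Zhang and Zhou [2] is a particularly simple greedy rule. Schmidt, Pfister and Zdeborová [1] derived a differential equation for it, and their Theorem 1 states that the algorithm follows this equation.

The argument of [1], given there as a sketch, is the only earlier one we know. It has four ingredients:

- the known limit of $k$-core peeling [5];
- a tail bound on the length of each trimming cascade, modelled on [7];
- the version of Wormald's theorem that allows rare large jumps [6];
- a restart whenever the maximum degree drops, since the drift is discontinuous there.

Such discontinuities are typical of algorithms with priorities. A general remedy is to approximate the algorithm by one without priorities [8].

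### A. Summary of our contribution

Throughout, $k\ge 2$ and the graph is drawn from the configuration model with bounded degrees.

*a. Two exact identities.* We delete one edge at a time and count the nodes of degree *at least* $j$. The preference for the largest degree then becomes a positive part, Eq. (1). The rule that a node is removed only when trimming has finished becomes a running maximum, Eq. (6). Both operations are Lipschitz.

*b. A direct proof of the convergence theorem.* Theorem 1 below is Theorem 1 of [1], with an error bound that also implies their Lemma 2. The proof needs none of the four ingredients above. Its only outside tools are the Azuma–Hoeffding and Gronwall inequalities.

*c. The size of the contagious set.* The same estimate remains valid after the stopping time. Proposition 1, which is not needed for the theorem, gives the limiting fraction of removed nodes. This fraction equals the stopping time for $k=2$, for regular graphs and for truncated Poisson degrees. For other degree distributions it can be larger.

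Several ideas are borrowed. Peeling by light and heavy half-edges follows Janson and Luczak [9]. The martingale and Gronwall comparison goes back to Kurtz [10]; see also [11, 12]. The running maximum is a form of Skorokhod's reflection [13], which Bhamidi, Budhiraja, Dupuis and Wu [14] use to explore components of the configuration model. Cumulative counts encode priorities in the queueing work of Atar, Biswas, Kaspi and Ramanan [15]. What we add is the exact description of CoreHD by (1) and (6).

Section II derives the identities and proves the theorem. The proofs of the two lemmas and of the proposition are in the appendix.

## II. THE ANALYSIS OF THE COREHD ALGORITHM

Fix integers $2\le k\le\Delta$ and a probability distribution $Q$ on $\{0,\dots,\Delta\}$ with mean $\lambda>0$. Let $\mathcal G$ have $N$ nodes, $M$ edges and prescribed degrees at most $\Delta$, with empirical distribution $Q_N$. Its $2M$ half-edges are paired uniformly at random, and a loop counts twice towards the degree.

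> **Algorithm 1 (CoreHD).** Start with $\mathcal D=\emptyset$. While the $k$-core of $\mathcal G-\mathcal D$ is nonempty, choose uniformly a node of largest degree in that core and add it to $\mathcal D$.

Let $h_i(n)$ be the number of half-edges at nodes of degree $i$ in the core after $n$ removals, with $h(n)=0$ for $n\ge|\mathcal D|$.

Vectors are indexed by $k,\dots,\Delta$, and a coordinate with index $\Delta+1$ is zero. We write $|x|$ for the sum of the coordinates and $\|x\|$ for the maximum norm. The positive part $x^+$ and the difference $x-r$ with a scalar $r$ are taken coordinatewise.

### A. Reduction to two exact identities

We reveal the pairing as the algorithm runs. The *degree* of a node is now its number of unpaired half-edges. A node is *heavy* if its degree is at least $k$ and it is not in $\mathcal D$; otherwise it is *light*. Half-edges inherit the label of their node. Step $m=0,\dots,M-1$ has two parts:

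1. If no unpaired half-edge is light, add a uniformly chosen heavy node of largest degree to $\mathcal D$. This is a *removal*.
2. Pair the first light half-edge, in some fixed order, with a uniformly chosen other unpaired half-edge. Delete the resulting edge.

This generates a uniform pairing and runs Algorithm 1 on it. Indeed, by induction no node of the $k$-core of $\mathcal G-\mathcal D$ is light and none of its edges has been deleted. When no light half-edge remains, the undeleted edges form a subgraph of $\mathcal G-\mathcal D$ of minimum degree at least $k$, which is therefore that core.

We track three quantities:

- $R$, the number of removals so far;
- $V_j$, the number of heavy nodes of degree at least $j$;
- $X_j$, the initial value of $V_j$ minus the number of pairings so far in which the partner belonged to a heavy node of degree exactly $j$.

We write $R(m),V(m),X(m)$ for their values between the two parts of step $m$. At that moment $W_m=2(M-m)$ half-edges are unpaired.

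*a. Largest degree first.* At every moment,
$$V=(X-R)^+. \tag{1}$$
While $V_j>0$, each removal takes a node of degree at least $j$, so $V_j$ and $X_j-R$ decrease together. Once $V_j$ is zero it stays zero, and $X_j-R$ never increases. This proves (1).

*b. Removal only when needed.* Define
$$(Bv)_j=j\,(v_j-v_{j+1}),\qquad H(x)=kx_k^++\sum_{j>k}x_j^+ .$$
Then $(BV)_j$ counts the half-edges at heavy nodes of degree $j$. The total number of heavy half-edges is $|BV|=H(V)=H(X-R)$.

The function $H$ is nondecreasing in each coordinate, and
$$H(x-a)\le (H(x)-a)^+\qquad(a\ge0). \tag{2}$$
To see this, note that either some coordinate exceeds $a$, and its term drops by at least $a$, or the left side is zero.

For $w\ge0$ put
$$\rho(x,w)=\min\{r\ge0: H(x-r)\le w\}. \tag{3}$$
Clearly $\rho(cx,cw)=c\rho(x,w)$ for $c>0$. Two further properties follow from (2):
$$\rho(x,w)=r\quad\text{if } r\ge0\text{ and }H(x-r)=w>0, \tag{4}$$
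$$|\rho(x,w)-\rho(\tilde x,\tilde w)|\le\|x-\tilde x\|+|w-\tilde w|. \tag{5}$$
For (4), if a smaller $r$ were admissible in (3), then (2) would give $H(x-r)<w$. For (5), raising $r$ by $\|x-\tilde x\|$ compensates for the change in $x$, and raising it by a further $|w-\tilde w|$ compensates for the change in $w$.

The second identity determines $R$ up to one unit:
$$R(m)-1\le\max_{l\le m}\rho\big(X(l),W_l\big)\le R(m). \tag{6}$$
The upper bound holds because $H(X(l)-R(l))\le W_l$ at every step. The lower bound is trivial if $R(m)=0$. Otherwise let $l\le m$ be the last step with a removal. Just before that removal all half-edges were heavy, so $H(X(l)-(R(m)-1))=W_l$, and (4) applies.

### B. Averaging over the pairing

By (1) and (6), it remains to follow $X$. Let $\mathcal F_m$ be the history up to just before the pairing in step $m$. The partner is uniform, so
$$\mathbb E\big[X(m+1)-X(m)\mid\mathcal F_m\big]=-\frac{BV(m)}{W_m-1}. \tag{7}$$

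Introduce the *edge time* $s=m/N$, and put $w(s)=\lambda-2s$ and $q_j=\sum_{i\ge j}Q(i)$. The continuous counterparts of (7), (6) and (1) are
$$x(s)=q-\int_0^s\frac{Bv(u)}{w(u)}\,du,\qquad r(s)=\sup_{u\le s}\rho\big(x(u),w(u)\big),\qquad v(s)=\big(x(s)-r(s)\big)^+ . \tag{8}$$
By a solution of (8) we always mean a continuous one. The current maximum degree does not appear in this system, and its only singularity is at $s=\lambda/2$, where the edges run out.

### C. The piecewise differential equation

We now recall the limit defined in [1]. We omit its coordinate for degrees below $k$, which is zero on the core.

The initial condition comes from the trimming equation
$$y_i'(s)=\frac{i\,(y_{i+1}-y_i)}{w(s)},\qquad y_i(0)=iQ(i). \tag{9}$$
Differentiation confirms that its solution is
$$y_i(s)=i\sum_l Q(l)\Pr\big(\mathrm{Bin}(l,p)=i\big),\qquad p=\sqrt{w(s)/\lambda}. \tag{10}$$
Let $s_0$ be the first $s\in[0,\lambda/2]$ with $|y(s)|=w(s)$, and set $\eta(0)=y(s_0)$.

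Put $g(\eta)=|\eta|-(k-1)\eta_k$, and let $d$ be the largest index with $\eta_d>0$. The operator-limit equation of [1] is
$$\eta_i'(t)=\frac{d\,i\,(\eta_{i+1}-\eta_i)}{g(\eta)}-d\,\mathbb 1_{\{i=d\}},\qquad k\le i\le d. \tag{11}$$
Here $t$ is the fraction of removed nodes. When $\eta_d$ reaches zero it is kept there, and a new stage begins with a smaller $d$. The solution is followed as long as $g>0$. We write $t_*$ for the stopping time, called $t_{\rm s}$ in [1], and set $t_*=0$ if $g(\eta(0))\le0$.

For $i<d$ we have $\eta_i'\ge-(di/g)\eta_i$ whenever $\eta_{i+1}\ge0$. By downward induction on $i$, all coordinates stay nonnegative. Summing (11) gives
$$|\eta|'=-\frac{2d\,|\eta|}{g},\qquad \Big(\sum_{i\ge j}\frac{\eta_i}{i}\Big)'=-\frac{d\,\eta_j}{g}-1\quad(k\le j\le d). \tag{12}$$
The tail sums thus decrease at rate at least one. Hence $t_*\le1$, the limit $\eta(t_*)$ exists, and $g(\eta(t_*))\le0$.

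### D. Rigorous analysis

The first lemma contains all the probability in the proof.

**Lemma 1.** *Let $(x,r,v)$ solve (8) on $[0,\sigma]$, where $w(\sigma)\ge\delta>0$. There is a constant $C=C(\Delta,\delta)$ with the following property. If $\max(1/N,\|Q_N-Q\|)\le\varepsilon\le1/C$, then $\lfloor N\sigma\rfloor<M$, and with probability at least $1-2\Delta e^{-\varepsilon^2N/\Delta}$,*
$$\Big|\frac{R(\lfloor Ns\rfloor)}N-r(s)\Big|+\Big\|\frac{V(\lfloor Ns\rfloor)}N-v(s)\Big\|\le C\varepsilon\qquad\text{for all }s\le\sigma .$$

*Proof.* See Appendix A 1. ∎

The second lemma says that (9) and (11) are the system (8) in other coordinates. Put
$$s(t)=\frac{\lambda-|\eta(t)|}2,\qquad s_*=s(t_*).$$
By (12), $s(t)$ increases strictly from $s_0$ to $s_*$. Note also that $B$ is invertible: $Bv=\eta$ means $v_j=\sum_{i\ge j}\eta_i/i$.

**Lemma 2.** *The system (8) has a solution on $[0,s_*)$ with*
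$$r(s)=0,\quad Bv(s)=y(s)\quad(s\le s_0),\qquad\qquad r(s(t))=t,\quad Bv(s(t))=\eta(t)\quad(0\le t<t_*).$$

*Proof.* See Appendix A 2. ∎

**Theorem 1.** *Let $0\le t_0<t_*$. There is a constant $C=C(k,\Delta,Q,t_0)$ such that, for every $\varepsilon\ge\max(1/N,\|Q_N-Q\|)$,*
$$\Pr\Big(\sup_{0\le t\le t_0}\Big\|\frac{h(\lfloor Nt\rfloor)}N-\eta(t)\Big\|>C\varepsilon\Big)\le2\Delta\,e^{-\varepsilon^2N/\Delta}. \tag{13}$$
*In particular, if $Q_N\to Q$, the multistage CoreHD process converges in probability to the piecewise solution of (11), uniformly on compact subintervals of $[0,t_*)$.*

*Proof.* The norm in (13) is at most $\Delta$, so we may assume that $\varepsilon$ is small. Fix $t_1\in(t_0,t_*)$ and let $\delta>0$ be the minimum of $g(\eta)$ on $[0,t_1]$. Then $\eta$ is Lipschitz on $[0,t_1]$, and $w(s(t_1))=|\eta(t_1)|\ge\delta$. Apply Lemma 1 with $\sigma=s(t_1)$ to the solution in Lemma 2, and work on the resulting event.

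Let $t\le t_0$ and $n=\lfloor Nt\rfloor$. Since $R(\lfloor N\sigma\rfloor)\ge N(t_1-O(\varepsilon))>n$, removal number $n+1$ occurs in some step $m\le N\sigma$. Just before it, the undeleted edges form the core after $n$ removals. Hence $|h(n)|=W_m$ and $h(n)=BV(m)+O(1)$. With $u=m/N$, Lemma 1 gives
$$h(n)/N=Bv(u)+O(\varepsilon),\qquad t=r(u)+O(\varepsilon).$$

If $u\ge s_0$, then $Bv(u)=\eta(r(u))=\eta(t)+O(\varepsilon)$, as required.

If $u<s_0$, then $t=O(\varepsilon)$ and $Bv(u)=y(u)$. The function $\ell=w-|y|$ satisfies $\ell(u)=O(\varepsilon)$, because $|h(n)|=W_m$. It is positive on $[0,s_0)$ and vanishes at $s_0$. Summing (9) gives $\ell'(s_0)=-g(\eta(0))/w(s_0)<0$. Therefore $\ell(u)\ge c\,(s_0-u)$ for a constant $c>0$, and so $s_0-u=O(\varepsilon)$. Thus $y(u)=\eta(0)+O(\varepsilon)=\eta(t)+O(\varepsilon)$.

All the error terms are uniform in $t$, which proves (13). For the last assertion take $\varepsilon=\max(N^{-1/4},\|Q_N-Q\|)$. ∎

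*Starting from a core.* Suppose that $Q$ has no mass on $\{1,\dots,k-1\}$ and that $g(\eta)\ge\delta$ on $[0,t_0]$. Then $s_0=0$, so the case $u<s_0$ does not arise. The speed of $\eta$ is bounded in terms of $\Delta$ and $1/g$, so we can keep $g\ge\delta/2$ on $[0,t_1]$ with $t_1-t_0$ depending only on $\Delta$ and $\delta$. Hence $C$ depends only on $\Delta$ and $\delta$, and we may take $Q=Q_N$. The choice $\varepsilon=N^{-1/4}$ gives Lemma 2 of [1], with failure probability $2\Delta e^{-\sqrt N/\Delta}$ in place of $O(1/N)$.

*Simple graphs.* For bounded degrees and $M\to\infty$, the probability that $\mathcal G$ is simple stays bounded away from zero [16]. For large $N$, (13) therefore also holds for a uniform simple graph with the given degrees, up to a constant factor on the right.

### E. Evaluating the size of the contagious set

In [1] the stopping time is read as the fraction of nodes in $\mathcal D$. This requires the core to disappear at $t_*$, a question that Theorem 1 does not address. Lemma 1 answers it, because (8) remains regular when $g$ vanishes.

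**Proposition 1.** *The system (8) has a unique solution on $[0,\lambda/2)$. If $Q_N\to Q$, then $|\mathcal D|/N$ converges in probability to $r_\infty=\lim_{s\uparrow\lambda/2}r(s)$. Moreover $r_\infty\ge t_*$, with equality if and only if*
$$\sum_{i\ge k}\eta_i(t_*)\Pr\big(\mathrm{Bin}(i-1,p)\ge k-1\big)\le p\,|\eta(t_*)|\qquad\text{for all }p\in[0,1]. \tag{14}$$
*Condition (14) holds if $k=2$, if $Q$ is concentrated on one degree, or if $Q$ is a Poisson law conditioned to be at most $\Delta$.*

*Proof.* See Appendix A 3. ∎

*Example: a partial collapse.* Let $k=3$, and let $Q$ be supported on $\{3,4,12\}$ with
$$\big(3Q(3),\,4Q(4),\,12Q(12)\big)\propto(2-a,\,1,\,1),$$
where $a>0$ is small. Initially $g$ is positive and of order $a$, so $t_*>0$. In edge time all coordinates move at bounded speed, and
$$\frac{dg}{ds}=-2+\frac{6(\eta_3-\eta_4)}{w},$$
which is close to $-1/2$ near the initial point. Hence $g$ vanishes after an edge time $O(a)$. As $a\to0$, the vector $\eta(t_*)$ tends to a multiple of $(2,1,1)$ on the same three degrees.

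For the vector $(2,1,1)$ and $p=1/4$, the left side of (14) is $\frac18+\frac5{32}+1-\frac72\left(\frac34\right)^{10}>1.08$, while the right side is $1$. Thus $r_\infty>t_*$ for small $a$, and some condition such as (14) is needed to identify $|\mathcal D|/N$ with the stopping time.

## III. CONCLUSION

On the configuration model with bounded degrees, CoreHD is described by a positive part, a running maximum and a drift that is linear in the node counts. The initial peeling, the trimming cascades and the changes of maximum degree are then all covered by one estimate. The discontinuities and the singular denominator of (11) appear only when the removed fraction is used as the clock.

We have not treated unbounded degrees. Nor have we treated rules that inspect the neighbors of a node, such as the weak-neighbor algorithm of [1], for which an analogue of (1) would be of interest.

## REFERENCES

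[1] C. Schmidt, H. D. Pfister and L. Zdeborová, *On minimal sets to destroy the $k$-core in random networks*, arXiv:1806.03134 (2018).

[2] L. Zdeborová, P. Zhang and H.-J. Zhou, *Fast and simple decycling and dismantling of networks*, Sci. Rep. **6**, 37954 (2016).

[3] S. Bau, N. C. Wormald and S. Zhou, *Decycling numbers of random regular graphs*, Random Struct. Alg. **21**, 397 (2002).

[4] A. Guggiola and G. Semerjian, *Minimal contagious sets in random regular graphs*, J. Stat. Phys. **158**, 300 (2015).

[5] B. Pittel, J. Spencer and N. Wormald, *Sudden emergence of a giant $k$-core in a random graph*, J. Combin. Theory B **67**, 111 (1996).

[6] N. C. Wormald, *The differential equation method for random graph processes and greedy algorithms*, in *Lectures on Approximation and Randomized Algorithms* (PWN, Warsaw, 1999), p. 73.

[7] D. Achlioptas, *Lower bounds for random 3-SAT via differential equations*, Theor. Comput. Sci. **265**, 159 (2001).

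[8] N. C. Wormald, *Analysis of greedy algorithms on graphs with bounded degrees*, Discrete Math. **273**, 235 (2003).

[9] S. Janson and M. J. Luczak, *A simple solution to the $k$-core problem*, Random Struct. Alg. **30**, 50 (2007).

[10] T. G. Kurtz, *Solutions of ordinary differential equations as limits of pure jump Markov processes*, J. Appl. Probab. **7**, 49 (1970).

[11] R. W. R. Darling and J. R. Norris, *Differential equation approximations for Markov chains*, Probab. Surv. **5**, 37 (2008).

[12] L. Warnke, *On Wormald's differential equation method*, arXiv:1905.08928 (2019).

[13] A. V. Skorokhod, *Stochastic equations for diffusion processes in a bounded region*, Theory Probab. Appl. **6**, 264 (1961).

[14] S. Bhamidi, A. Budhiraja, P. Dupuis and R. Wu, *Rare event asymptotics for exploration processes for random graphs*, arXiv:1912.04714 (2019).

[15] R. Atar, A. Biswas, H. Kaspi and K. Ramanan, *A Skorokhod map on measure-valued paths with applications to priority queues*, arXiv:1604.04874 (2016).

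[16] S. Janson, *The probability that a random multigraph is simple*, Combin. Probab. Comput. **18**, 205 (2009).

## APPENDIX A: PROOFS

### 1. Proof of Lemma 1

We use two standard facts.

- *Azuma–Hoeffding.* A martingale $Z$ that starts at $0$ and has at most $M$ increments, each in $[-1,1]$, satisfies $\Pr(\max_m|Z(m)|\ge a)\le2e^{-a^2/(2M)}$.
- *Gronwall.* If a bounded measurable $\xi\ge0$ satisfies $\xi(s)\le a+b\int_0^s\xi$ on $[0,\sigma]$, with $a,b\ge0$, then $\xi(s)\le ae^{bs}$ there.

Implied constants depend only on $\Delta$ and $\delta$. For $s\le\sigma$ we have $W_{\lfloor Ns\rfloor}/N=w(s)+O(\varepsilon)$. For small $\varepsilon$ this gives $W_{\lfloor Ns\rfloor}-1\ge\delta N/2$, and in particular $\lfloor N\sigma\rfloor<M$.

By (7), each coordinate of
$$Z(m)=X(m)-X(0)+\sum_{l<m}\frac{BV(l)}{W_l-1}$$
is a martingale with increments in $[-1,1]$. Since $2M\le\Delta N$, we have $\max_m\|Z(m)\|\le\varepsilon N$ with probability at least $1-2\Delta e^{-\varepsilon^2N/\Delta}$. Assume that this holds.

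Put $\hat x(s)=X(\lfloor Ns\rfloor)/N$, and define $\hat r$ and $\hat v$ in the same way. The bound on $Z$, together with $\hat x(0)=q+O(\varepsilon)$ and $\|B\hat v\|\le\Delta$, gives
$$\hat x(s)=q-\int_0^s\frac{B\hat v(u)}{w(u)}\,du+O(\varepsilon).$$
By (6), (5) and (1),
$$\hat r(s)=\sup_{u\le s}\rho\big(\hat x(u),w(u)\big)+O(\varepsilon),\qquad \hat v=(\hat x-\hat r)^+.$$

Now subtract (8), and let $\xi(s)=\sup_{u\le s}\|\hat x(u)-x(u)\|$. By (5),
$$|\hat r(s)-r(s)|\le\xi(s)+O(\varepsilon),\qquad\|\hat v(s)-v(s)\|\le2\xi(s)+O(\varepsilon).$$
Since $\|Bz\|\le2\Delta\|z\|$ for every vector $z$, and $w\ge\delta$, we obtain
$$\xi(s)\le O(\varepsilon)+\frac{4\Delta}{\delta}\int_0^s\xi(u)\,du .$$
As $\sigma\le\Delta/2$, Gronwall's inequality gives $\xi(\sigma)=O(\varepsilon)$, and the lemma follows. ∎

### 2. Proof of Lemma 2

Define $r$ and $v$ as in the statement, and define $x$ by the first equation of (8). We check the other two equations.

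On $[0,s_0]$, divide (9) by $i$ and sum over $i\ge j$. This gives $v_j'=-y_j/w=x_j'$, so $x=v\ge0$. Also $H(x)=|y|\le w$, so $\rho(x,w)=0$. Both equations therefore hold with $r=0$.

After $s_0$ we use $t$ as the parameter. We have $w=|\eta|$, so the first identity of (12) gives $ds/dt=d\,w/g$. Hence
$$\frac{d}{dt}(x_j-t)=-\frac{d\,\eta_j}{g}-1 .$$
By the second identity of (12), this is also the derivative of $v_j$ as long as $j\le d$, that is, as long as $v_j>0$. So $v_j=x_j-t$ until $v_j$ reaches zero. From then on $v_j=0$, while $x_j-t$ keeps decreasing. Thus $v=(x-r)^+$.

Finally $H(x-r)=|\eta|=w>0$, so $\rho(x,w)=r$ by (4). Since $r$ is nondecreasing, it equals its running maximum. ∎

### 3. Proof of Proposition 1

*The limit.* By (5), the last two equations of (8) make $v$ on $[0,s]$ a $2$-Lipschitz function of $x$ on $[0,s]$, in the supremum norm. Picard iteration of the first equation therefore gives a unique solution on every $[0,\sigma]$ with $\sigma<\lambda/2$.

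Each step contains at most one removal, so $R(m)\le|\mathcal D|\le R(m)+M-m$. Apply Lemma 1 at $m=\lfloor N\sigma\rfloor$, let $N\to\infty$, and then let $\sigma\uparrow\lambda/2$. This gives $|\mathcal D|/N\to r_\infty$ in probability. Lemma 2 gives $r_\infty\ge t_*$.

*The criterion.* If $\eta(t_*)=0$, then $s_*=\lambda/2$, so $r_\infty=t_*$ and (14) is trivial. Assume from now on that $\eta(t_*)\ne0$.

Extend the path of Lemma 2 beyond $s_*$ by keeping $r=t_*$ and letting $Bv$ follow the trimming equation (9) from $\eta(t_*)$. Write $\zeta=Bv$ for the whole extended path.

After $s_*$ we have $v'=x'$, and the coordinates of $v$ that are zero stay zero. So $v=(x-t_*)^+$ still holds. This is the only possible continuation with constant $r$, since the equation $x'=-B(x-t_*)^+/w$ has unique solutions. Hence $r_\infty=t_*$ if and only if the extension solves (8). By (3), this happens if and only if $|\zeta|\le w$ after $s_*$.

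With $p=\sqrt{w(s)/w(s_*)}$, the analogue of (10) gives
$$|\zeta(s)|=p\sum_i\eta_i(t_*)\Pr\big(\mathrm{Bin}(i-1,p)\ge k-1\big),\qquad w(s)=p^2|\eta(t_*)|.$$
The condition $|\zeta|\le w$ is therefore (14).

*The case $k=2$.* Here $g(\eta(t_*))\le0$ forces $\eta_i(t_*)=0$ for $i\ge3$, and (14) holds with equality.

*Regular and truncated Poisson degrees.* Let $d$ be the largest index with $\zeta_d>0$. In edge time the whole path satisfies
$$w\,\zeta_i'=i\,(\zeta_{i+1}-\zeta_i)-b\,\mathbb 1_{\{i=d\}},$$
where $b=g>0$ on $(s_0,s_*)$ and $b=0$ elsewhere. For $s>0$ the coordinates $\zeta_k,\dots,\zeta_d$ are positive. Put $\theta_i=i\zeta_{i+1}/\zeta_i$, so that $\theta_d=0$. Then
$$w\,(\log\theta_i)'\le\theta_{i+1}-\theta_i-1\qquad(k\le i<d),$$
with equality for $i\le d-2$.

We claim that $\theta_k\ge\theta_{k+1}\ge\dots\ge\theta_d$ throughout. For truncated Poisson degrees this holds at $s=0$, where the $\theta_i$ with $i<\Delta$ are equal. For regular degree $d$ it holds at small $s>0$, because the equation for $\zeta$ gives $\theta_i\sim\lambda(d-i)/s$ for $i<d$. For $i\le d-2$ we have
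$$w\,\Big(\log\frac{\theta_i}{\theta_{i+1}}\Big)'\ge(\theta_{i+1}-\theta_i)+(\theta_{i+1}-\theta_{i+2}).$$
If $\theta_{i+1}\ge\theta_{i+2}$, the ratio $\theta_i/\theta_{i+1}$ thus increases whenever it is below $1$, so it cannot fall below $1$. Downward induction on $i$ proves the claim within a stage, and continuity carries it to the next stage. In particular $\theta_k$ is nonincreasing.

After $s_*$, put $\phi=(k-1)\zeta_k/w$ and $\ell=w-|\zeta|$. Direct differentiation gives
$$w\,(\log\phi)'=\theta_k-k+2,\qquad \Big(\frac{\ell}{\sqrt w}\Big)'=\frac{\phi-1}{\sqrt w}.$$
Since $\theta_k$ is nonincreasing, $\phi$ first increases and then decreases, where either part may be absent. Also $\phi(s_*)\ge1$, because $g(\eta(t_*))\le0$. Hence $\ell/\sqrt w$ likewise first increases and then decreases. It vanishes at $s_*$, and it tends to zero as $s\uparrow\lambda/2$ because $|\zeta|=O(w^{k/2})$. Therefore $\ell\ge0$, which is (14). ∎
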